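\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition*}{Definition}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\sss}{\boldsymbol{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ex}{\mathrm{e}}

\title{\bf On the Cost of a Fixed Test Vector in the Vector E-Algorithm when the Asymptotic Scale Changes Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

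\begin{document}
\maketitle

\begin{abstract}\noindent
Let $\xx_m\sim\sss+\sum_{i\ge1}\alpha_i\bg_i(m)$ in a real or complex Hilbert space. The vector E-algorithm computes approximations $\sss_{n,k}$ to $\sss$ with the help of a fixed test vector $\yy$. Sidi proved that $\sss_{n,k}-\sss=O(\|\bg_{k+1}(n)\|)$ as $n\to\infty$, under conditions that force the direction of each $\bg_i(m)$ to converge. We determine what is lost when we assume only that
$$\bg_i(m+1)=b_i\bg_i(m)+o(\|\bg_i(m)\|),\qquad b_i\ \text{distinct},\quad b_i\ne0,1.$$
We construct a scale in dimension two for which, for every $\yy$ and every $k$ with $\alpha_{k+1}\ne0$, the error exceeds $n^{k}\|\bg_{k+1}(n)\|$ infinitely often in the real case, and $n^{k/2}\|\bg_{k+1}(n)\|$ in the complex case. Conversely, every such scale admits a $\yy$ that loses no more than this, up to logarithmic factors. Both statements follow from a series test that gives the worst-case loss in terms of the speed at which the directions move. The loss can always be kept bounded if and only if this speed is summable. In finite dimensions greater than $p$, the test extends to the best of $p$ fixed test vectors.
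\end{abstract}

\noindent{\bf Mathematics Subject Classification:} 65B05; 65B10; 40A25.

\smallskip\noindent{\bf Keywords and expressions:} acceleration of convergence; vector E-algorithm; generalized Richardson extrapolation; lower bounds; plank theorems.

\section{Introduction}

Let $\XX$ be a Hilbert space over $\KK=\mathbb R$ or $\mathbb C$, whose inner product is conjugate linear in its first argument. Put
$$d=1\quad\text{if }\KK=\mathbb R,\qquad d=2\quad\text{if }\KK=\mathbb C.$$
Let $\{\bg_i(m)\}_{i=1}^\infty$ be a known asymptotic scale in $\XX$, so that $\|\bg_{i+1}(m)\|=o(\|\bg_i(m)\|)$ as $m\to\infty$. We consider sequences $\{\xx_m\}$ that satisfy
\begin{equation}\label{exp}
\xx_m=\sss+\sum_{i=1}^r\alpha_i\bg_i(m)+o(\|\bg_r(m)\|)\quad\text{as }m\to\infty,\quad\forall\ r\ge1.
\end{equation}

The vector E-algorithm of Brezinski \cite{Br} approximates $\sss$ as follows. Fix a nonzero $\yy\in\XX$, which we call the \emph{test vector}. For a sequence $\zz=\{\zz_m\}$, write $\Delta\zz_m=\zz_{m+1}-\zz_m$, solve
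\begin{equation}\label{sys}
\sum_{i=1}^k\ip{\yy}{\Delta\bg_i(m)}\widetilde\alpha_i=\ip{\yy}{\Delta\zz_m},\qquad n\le m\le n+k-1,
\end{equation}
and set
\begin{equation}\label{def}
f_{n,k}(\zz)=\zz_n-\sum_{i=1}^k\widetilde\alpha_i\bg_i(n),\qquad \sss_{n,k}=\sss_{n,k}(\yy)=f_{n,k}(\xx).
\end{equation}
We say that $\sss_{n,k}$ \emph{exists} if the system \eqref{sys} is nonsingular. The sequence $\{\sss_{n,k}\}_{n\ge0}$ is the $k$th \emph{row} of the extrapolation table.

For scalar sequences, the standard assumption is that $g_i(m+1)/g_i(m)\to b_i$ with distinct $b_i\ne1$. The error of the $k$th row is then $O(g_{k+1}(n))$; see Sidi \cite{S90}. For nonzero $b_i$, the vector form of this assumption is
\begin{equation}\label{ratio}
\bg_i(m+1)=b_i\bg_i(m)+o(\|\bg_i(m)\|),\qquad b_i\in\KK\setminus\{0,1\}\ \text{distinct}.
\end{equation}
It does not involve $\yy$, and it allows the direction of $\bg_i(m)$ to move slowly without converging.

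In this work, we ask whether the scalar error order can be recovered under \eqref{ratio} by a good choice of $\yy$. It cannot. In the worst case, the ratio $\|\sss_{n,k}-\sss\|/\|\bg_{k+1}(n)\|$, which we call the \emph{loss}, reaches $n^{k/d}$ infinitely often for all $\yy$ at once, and this exponent is sharp. If the directions move by $O(m^{-\sigma})$ at step $m$, the sharp exponent is the one in Table~\ref{tab}.

\begin{table}[h]
$$\begin{array}{c|ccc}
&0<\sigma\le\frac12&\frac12<\sigma\le1&\sigma>1\\ \hline
\KK=\mathbb R&k-(k-1)\sigma&k-(k-1)\sigma&\text{bounded loss}\\
\KK=\mathbb C&k/2-(k-1)\sigma&1-\sigma&\text{bounded loss}
\end{array}$$
\caption{\label{tab}The exponent of $n$ in the loss of row $k$, for the worst scale and the best test vector, up to logarithmic factors.}
\end{table}

\section{A sharp convergence theory}

Sufficient conditions for convergence acceleration by the rows were given by Wimp \cite[Chapter 10]{W}, Matos \cite{M}, Matos and Pr\'evost \cite{MP}, and Sidi \cite{S17}. The closest result to ours is the theorem of \cite{S17}. It assumes that
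\begin{gather}
\lim_{m\to\infty}\frac{\ip{\yy}{\bg_i(m+1)}}{\ip{\yy}{\bg_i(m)}}=b_i\ne1,\qquad |b_1|>|b_2|>\cdots,\quad b_i\to0,\label{S1}\\
\lim_{m\to\infty}\frac{\bg_i(m)}{\ip{\yy}{\Delta\bg_i(m)}}=\widehat{\bg}_i\ne\boldsymbol0,\label{S2}
\end{gather}
and gives $\sss_{n,k}-\sss=O(\|\bg_{k+1}(n)\|)$ together with a full asymptotic expansion of the error. These conditions imply \eqref{ratio}, and \eqref{S2} says in addition that the directions converge. We know of no earlier lower bound for the loss that grows with $n$ and holds for all $\yy$. Theorem~\ref{main} below provides
\begin{enumerate}
\item such a lower bound, for arbitrary prescribed sizes of the $\bg_i(m)$, and
\item a matching upper bound, with an asymptotic expansion, that assumes neither \eqref{S1} nor \eqref{S2}.
\end{enumerate}

The reduction to a Vandermonde limit in Lemma~\ref{mat} follows \cite{S90,S17}. The estimate in Lemma~\ref{inv} is of the type introduced by Henrici \cite{H}. Part 2 of Lemma~\ref{plank} is a variant of the polynomial plank theorems of Glazyrin, Karasev, and Polyanskii \cite[Theorem 1.10]{GKP1}, \cite[Theorem 1.14]{GKP2}, which build on Ball \cite{Ba} and Ortega-Moreno \cite{O}. We prove it by their maximization method, because we need to avoid the complex zeros of real polynomials too. Plank theorems have been used in a similar spirit for weak orbits of operators \cite{BM}.

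\begin{definition*}
A \emph{gauge} is a positive nonincreasing sequence $\{a_m\}_{m\ge0}$ that tends to zero and has $a_m/a_{m+1}$ bounded. Let $\{\eps_m\}$ be a gauge. A scale has \emph{drift} $\{\eps_m\}$ if $\bg_i(m)=\phi_i(m)\uu_i(m)$, where the nonzero scalars $\phi_i(m)\in\KK$ satisfy
\begin{equation}\label{H1}
\frac{\phi_{i+1}(m)}{\phi_i(m)}\to0,\qquad \frac{\phi_i(m+1)}{\phi_i(m)}\to b_i\ne0,1,\qquad b_i\ \text{distinct},
\end{equation}
and the vectors $\uu_i(m)$ satisfy, for each fixed $i$,
\begin{equation}\label{H2}
\|\uu_i(m)\|\to1,\qquad\|\Delta\uu_i(m)\|=O(\eps_m)\qquad\text{as }m\to\infty.
\end{equation}
\end{definition*}

We allow $p\ge1$ fixed test vectors, the best of which may be selected separately for each $n$ and $k$. The algorithm itself is the case $p=1$.

\begin{theorem}\label{main}
Let $\{\eps_n\}$ and $\{t_n\}$ be gauges, let $p\ge1$ and $D=dp$, and define
\begin{equation}\label{series}
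\Sigma=\sum_{n=0}^\infty t_n^{D-1}\min\{t_n,\eps_n\},\qquad \omega_{n,k}=\frac{(t_n+\eps_n)^{k-1}}{t_n^k}.
\end{equation}
Let the $\phi_i(m)$ be arbitrary scalars satisfying \eqref{H1}. Then the following are true:
\begin{enumerate}
\item Suppose $\Sigma=\infty$. There is a scale $\bg_i(m)=\phi_i(m)\uu_i(m)$ in $\KK^{p+1}$, with drift $\{\eps_m\}$, that has the following property. For all nonzero $\yy_1,\ldots,\yy_p\in\KK^{p+1}$, every $k\ge1$, and every $\{\xx_m\}$ satisfying \eqref{exp} with $\alpha_{k+1}\ne0$, there is an infinite set of $n$ along which all the $\sss_{n,k}(\yy_j)$ exist and
\begin{equation}\label{low}
\frac{\min_{1\le j\le p}\|\sss_{n,k}(\yy_j)-\sss\|}{\omega_{n,k}\,\|\bg_{k+1}(n)\|}\to\infty.
\end{equation}
\item Suppose $\Sigma<\infty$, and let $\bg_i(m)=\phi_i(m)\uu_i(m)$ be any scale in $\XX$ with drift $\{\eps_m\}$. Call $(\yy_1,\ldots,\yy_p)$ \emph{good} if, for every $k\ge1$ and all large $n$, one of the $\yy_j$ can be selected, independently of $\{\xx_m\}$, so that $\sss_{n,k}$ exists and
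\begin{equation}\label{up}
\sss_{n,k}-\sss-\sum_{i=k+1}^r\alpha_if_{n,k}(\bg_i)=o(\omega_{n,k}\|\bg_{r+1}(n)\|)\quad\text{as }n\to\infty
\end{equation}
for all $r\ge k$ and all $\{\xx_m\}$ satisfying \eqref{exp}. In particular, the error is then $o(\omega_{n,k}\|\bg_{k+1}(n)\|)$.
\begin{enumerate}
\item If $\dim\XX<\infty$, almost every $p$-tuple is good.
\item If $p=1$, a good test vector exists in every Hilbert space $\XX$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
The following are true:
\begin{enumerate}
\item Let $\{t_n\}$ be a gauge. If $\sum t_n^d<\infty$, every scale satisfying \eqref{ratio} admits a $\yy$ for which \eqref{up} holds for all $k$, with $t_n^{-k}$ in place of $\omega_{n,k}$. In finite dimensions, almost every $\yy$ does this. If $\sum t_n^d=\infty$, then for any $\phi_i(m)$ as in \eqref{H1} there is a scale in $\KK^2$, satisfying \eqref{ratio} and $\|\bg_i(m)\|\sim|\phi_i(m)|$, that has the property in part 1 of Theorem~\ref{main} with $p=1$ and with $t_n^{-k}$ in place of $\omega_{n,k}$.
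\item Let $\eps_m=(m+1)^{-\sigma}$, $0<\sigma\le1$, and put
$$\lambda=\frac kD-(k-1)\sigma\quad\text{if }\sigma\le\frac1D,\qquad \lambda=\frac{1-\sigma}{D-1}\quad\text{if }\sigma>\frac1D.$$
The conclusion of part 1 of Theorem~\ref{main} holds with $n^\lambda$ in place of $\omega_{n,k}$, and those of part 2 hold with $n^\lambda(\log n)^{3k}$.
\item If $\sum\eps_m=\infty$, the conclusion of part 1 of Theorem~\ref{main} holds with $1$ in place of $\omega_{n,k}$. If $\sum\eps_m<\infty$, every scale with drift $\{\eps_m\}$ admits a $\yy$ with $\sss_{n,k}-\sss=O(\|\bg_{k+1}(n)\|)$ for all $k$.
\end{enumerate}
\end{corollary}

The proofs use four lemmas. In the first two, $k$ and a scale with drift $\{\eps_m\}$ are fixed, $n$ is large, and $C$ denotes constants independent of $n$. Define the columns
$$w_i(n)=\Big(\frac{\Delta\phi_i(n+j)}{\phi_i(n)}\Big)_{j=0}^{k-1}\ \longrightarrow\ (b_i-1)(1,b_i,\ldots,b_i^{k-1})^T\quad\text{as }n\to\infty.$$
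Any $k$ of the limit columns are linearly independent, by Vandermonde's formula. Hence $W_n=[w_1(n)|\cdots|w_k(n)]$ has a nonsingular limit. By Cramer's rule, $W_n^{-1}w_{k+1}(n)$ tends to a vector $\gamma\in\KK^k$ \emph{all of whose entries are nonzero}. Put
\begin{equation}\label{A}
A_n(\yy)=W_n^{-1}\Big[\frac{\ip{\yy}{\Delta\bg_i(n+j)}}{\phi_i(n)}\Big]_{0\le j\le k-1,\ 1\le i\le k},
\end{equation}
where $j$ indexes the rows. Thus $\sss_{n,k}(\yy)$ exists exactly when $A_n(\yy)$ is nonsingular.

\begin{lemma}\label{mat}
We have
\begin{equation}\label{diag}
A_n(\yy)=\operatorname{diag}\big(\ip{\yy}{\uu_1(n)},\ldots,\ip{\yy}{\uu_k(n)}\big)+O(\eps_n\|\yy\|),
\end{equation}
uniformly in $\yy$. Now fix $\yy$ and $\{\xx_m\}$, and let $n\to\infty$ through values for which $A_n(\yy)$ is nonsingular. Then, for $r\ge k$,
\begin{equation}\label{rem}
\Big\|\sss_{n,k}-\sss-\sum_{i=k+1}^r\alpha_if_{n,k}(\bg_i)\Big\|\le C\big(1+\|A_n(\yy)^{-1}\|\big)\|\bg_{r+1}(n)\|.
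\end{equation}
Moreover,
\begin{equation}\label{err}
\frac{\sss_{n,k}-\sss}{\phi_{k+1}(n)}=O(1)-\sum_{i=1}^k\xi_i\uu_i(n),\qquad
A_n(\yy)\xi=\alpha_{k+1}\ip{\yy}{\uu_{k+1}(n)}\gamma+o(1).
\end{equation}
\end{lemma}

\begin{proof}
For $0\le j\le k$, we have $\uu_i(n+j)=\uu_i(n)+O(\eps_n)$ and $\phi_i(n+j)=O(\phi_i(n))$. Therefore, for $0\le j\le k-1$,
\begin{equation}\label{dg}
\Delta\bg_i(n+j)=\Delta\phi_i(n+j)\,\uu_i(n)+O(\eps_n|\phi_i(n)|),
\end{equation}
which gives \eqref{diag}. With $\zeta_i=\widetilde\alpha_i\phi_i(n)$, equations \eqref{sys} and \eqref{def} become
\begin{equation}\label{zeta}
f_{n,k}(\zz)=\zz_n-\sum_{i=1}^k\zeta_i\uu_i(n),\qquad A_n(\yy)\zeta=W_n^{-1}\big(\ip{\yy}{\Delta\zz_{n+j}}\big)_{j=0}^{k-1}.
\end{equation}
The map $f_{n,k}$ is linear, reproduces constants, and annihilates $\bg_1,\ldots,\bg_k$. So the vector on the left of \eqref{rem} is $f_{n,k}(\zz)$ for
$$\zz_m=\xx_m-\sss-\sum_{i=1}^r\alpha_i\bg_i(m)=\alpha_{r+1}\bg_{r+1}(m)+o(|\phi_{r+1}(m)|).$$
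Now \eqref{rem} follows from \eqref{zeta}. For \eqref{err}, take $r=k$, put $\xi=\zeta/\phi_{k+1}(n)$, and use \eqref{dg} with $i=k+1$.
\end{proof}

\begin{lemma}\label{inv}
There are $\theta>0$ and unit vectors $\vv_n$ such that, for all large $n$, $A_n(\vv_n)$ is nonsingular and $|\ip{\vv_n}{\uu_i(n)}|\ge\theta$ for $1\le i\le k$. Fix $\yy$. If all complex zeros of $\tau\mapsto\det(A_n(\yy)+\tau A_n(\vv_n))$ have modulus at least $\delta>0$, then
$$\|A_n(\yy)^{-1}\|\le C\,(\delta+\eps_n)^{k-1}/\delta^k,$$
with $C$ independent of $n$ and $\delta$.
\end{lemma}

\begin{proof}
Choose $\vv$ uniformly from the unit sphere of the span of $\uu_1(n),\ldots,\uu_k(n)$, whose dimension is at most $k$. If $\theta=\theta(k)$ is small, each event $|\ip{\vv}{\uu_i(n)}|<\theta$ has probability less than $1/k$. This gives $\vv_n$.

By \eqref{diag}, $A_n(\vv_n)^{-1}$ exists and is a bounded diagonal matrix plus $O(\eps_n)$. So $T=A_n(\vv_n)^{-1}A_n(\yy)$ has off-diagonal entries $O(\eps_n)$, and its eigenvalues $\lambda_i$ satisfy $|\lambda_i|\ge\delta$. Each connected component of the union of the Gershgorin discs of $T$ has diameter $O(\eps_n)$ and contains as many eigenvalues as discs. We can therefore number the eigenvalues so that $|T_{ii}-\lambda_i|\le C\eps_n$. Row $i$ of $T$ then has norm at most $|\lambda_i|+C\eps_n$. By Cramer's rule and Hadamard's inequality,
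$$|(T^{-1})_{ji}|\le\frac{\prod_{l\ne i}(|\lambda_l|+C\eps_n)}{\prod_l|\lambda_l|}\le\frac1\delta\Big(1+\frac{C\eps_n}{\delta}\Big)^{k-1}.$$
Finally, $A_n(\yy)^{-1}=T^{-1}A_n(\vv_n)^{-1}$.
\end{proof}

The next lemma interprets the series $\Sigma$. Put $m_0=0$, and let $m_{l+1}$ be the least $n>m_l$ for which
$$\sum_{m=m_l}^{n-1}\eps_m\ge t_{m_l}\qquad\text{or}\qquad t_n\le t_{m_l}/2.$$
Call the block $I_l=\{m_l,\ldots,m_{l+1}-1\}$ \emph{full} if $\sum_{m\in I_l}\eps_m\ge t_{m_l}$. By construction,
\begin{equation}\label{block}
t_{m_l}/2<t_n\le t_{m_l},\qquad\sum_{m=m_l}^{n-1}\eps_m<t_{m_l}\qquad\text{for }n\in I_l.
\end{equation}

\begin{lemma}\label{blocks}
If $\Sigma<\infty$, then $\sum_lt_{m_l}^D<\infty$. If $\Sigma=\infty$, there is a set $\mathcal N$ of indices such that
\begin{enumerate}
\item[(i)] $\sum_{n\in\mathcal N}t_n^D=\infty$;
\item[(ii)] $\sum_{m=n}^{n'-1}\eps_m\ge t_n$ whenever $n<n'$ belong to $\mathcal N$;
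\item[(iii)] either $t_n\le\eps_n$ throughout $\mathcal N$, or $t_n>\eps_n$ throughout $\mathcal N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma_l$ be the contribution of $I_l$ to $\Sigma$. Treating the last index of $I_l$ separately, we get $\Sigma_l\le2t_{m_l}^D$ from \eqref{block}. If $I_l$ is full, then $\sum_{m\in I_l}\min\{t_m,\eps_m\}\ge t_{m_l}/2$, and so $\Sigma_l\ge(t_{m_l}/2)^D$. If $I_l$ is not full, then $t_{m_{l+1}}\le t_{m_l}/2$, so the sum of $t_{m_l}^D$ over such blocks is finite.

Hence $\Sigma$, $\sum_lt_{m_l}^D$, and the sum of $t_{m_l}^D$ over full blocks converge or diverge together. When they diverge, the first indices of the full blocks satisfy (i) and (ii). Split them into two sets according to (iii), and keep one that satisfies (i).
\end{proof}

\begin{lemma}\label{plank}
For $\nu=1,2,\ldots,$ let $P_\nu(\yy)$ be a homogeneous polynomial over $\KK$, of degree $N_\nu\ge1$, in finitely many of the quantities $\ip{\yy}{\zz}$, $\zz\in\XX$. Let $\vv_\nu$ be a unit vector with $P_\nu(\vv_\nu)\ne0$. Denote by $\varrho_\nu(\yy)$ the least modulus of the complex zeros of the polynomial $\tau\mapsto P_\nu(\yy+\bar\tau\vv_\nu)$.
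\begin{enumerate}
\item If $\dim\XX<\infty$, the set $\{\|\yy\|\le R:\varrho_\nu(\yy)<\delta\}$ has measure at most $C(R,\XX)N_\nu\delta^d$.
\item If $\delta_\nu>0$ and $\sum N_\nu\delta_\nu^d<\infty$, there is a $\yy$ with $\varrho_\nu(\yy)\ge\delta_\nu$ for all $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
On each line $\yy=\yy_0+\bar\zeta\vv_\nu$, $\zeta\in\KK$, the condition $\varrho_\nu(\yy)<\delta$ confines $\zeta$ to $N_\nu$ complex discs of radius $\delta$. Part 1 follows by Fubini's theorem.

For part 2, put $\mu_\nu=\delta_\nu^d/\sum_jN_j\delta_j^d$. Since $\varrho_\nu(a\yy)=a\varrho_\nu(\yy)$ for $a>0$, it suffices to find $\yy$ in the closed unit ball with
\begin{equation}\label{goal}
\varrho_\nu(\yy)\ge\mu_\nu^{1/d}/\ex\quad\text{for all }\nu.
\end{equation}
The polynomial in $\tau$ has the constant nonzero leading coefficient $P_\nu(\vv_\nu)$, and its other coefficients are weakly continuous in $\yy$. Hence $\varrho_\nu$ is weakly continuous. By weak compactness of the ball, it suffices to treat finitely many $\nu$, and we may then assume $\dim\XX<\infty$.

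Let $U=\sum\mu_\nu\log|P_\nu|$ and $w=\sum\mu_\nu N_\nu\le1$, and let $\yy$ maximize $U$ on the unit sphere. Then no $P_\nu(\yy)$ vanishes, and $U(\zz)\le U(\yy)+w\log\|\zz\|$ for all $\zz\ne\boldsymbol0$. For a unit vector $\vv$, let $Q_\nu(\tau)$ be the polynomial $P_\nu(\yy+\bar\tau\vv)$, and put
$$F(\tau)=\sum\mu_\nu\log|Q_\nu(\tau)/Q_\nu(0)|,\qquad\tau\in\mathbb C.$$
We claim that the mean of $F$ on the circle $|\tau|=R$ is at most $R^d$.

If $\KK=\mathbb C$, then $F(\tau)\le\frac w2(\|\yy+\bar\tau\vv\|^2-1)$, and the right side has mean $wR^2/2$.

If $\KK=\mathbb R$, we show that $F(\tau)\le w\log(1+|\tau|)$. This is clear for $\vv=\pm\yy$. Otherwise, write $\vv=\yy\cos\psi+\yy'\sin\psi$ with a unit vector $\yy'\perp\yy$. Extending the $P_\nu$ to complex combinations of $\yy$ and $\yy'$, put
$$G(\zeta,\zeta')=U\Big(\frac{\zeta+\zeta'}2\,\yy+\frac{\zeta-\zeta'}{2\ii}\,\yy'\Big)-U(\yy).$$
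Then $G(a\zeta,a\zeta')=G(\zeta,\zeta')+w\log|a|$, and $G(\ex^{\ii\varphi},\ex^{-\ii\varphi})\le0$ for real $\varphi$. So $G\le0$ for $|\zeta|=|\zeta'|=1$. The maximum principle in each variable, followed by homogeneity, gives $G\le w\log\max\{|\zeta|,|\zeta'|\}$. Since $F(\tau)=G(1+\tau\ex^{\ii\psi},1+\tau\ex^{-\ii\psi})$, the claim follows.

Now take $\vv=\vv_\nu$, a zero $\tau_0$ of $Q_\nu$, and $R=\ex|\tau_0|$. By Jensen's formula, every term of $F$ has nonnegative mean, and the $\nu$th term has mean at least $\mu_\nu$. Thus $\mu_\nu\le(\ex|\tau_0|)^d$, which is \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\noindent{\em Proof of part 1:}
The idea is to lead the first few directions along a space-filling curve, so that they repeatedly become almost orthogonal to all the test vectors. At selected indices, we perturb them so that $A_n$ contains a Jordan block.

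\smallskip
{\em Step 1: Preparations.}
Take $\mathcal N$ from Lemma~\ref{blocks}. For row $k$, put $q=k$ if $t_n\le\eps_n$ on $\mathcal N$, and $q=1$ otherwise. In both cases,
\begin{equation}\label{om}
\omega_{n,k}\le2^{k-1}\eps_n^{q-1}t_n^{-q},\qquad n\in\mathcal N.
\end{equation}
Note also that $\Sigma=\infty$ implies $\sum\eps_m=\infty$.

There is a map $\Gamma$ from $[0,1]$ to the unit sphere of $\KK^{p+1}$ whose image meets every one-dimensional subspace, and which satisfies
$$\|\Gamma(a)-\Gamma(a')\|\le H|a-a'|^{1/D}$$
for some $H$. Indeed, there is a Peano curve from $[0,1]$ onto $[-2,2]^D\subset\KK^p$ that is H\"older continuous with exponent $1/D$; see \cite{Mi}. Compose it with the smooth map $z\mapsto(\cos\|z\|,\ z\sin\|z\|/\|z\|)$. The image contains every unit vector whose first coordinate is real and nonnegative.

Say that a family in $\KK^{p+1}$ is \emph{in general position} if any $p+1$ or fewer of its members are linearly independent. A nonzero vector is orthogonal to at most $p$ members of such a family. Fix a family $\mathcal F$ of $p^2+1$ unit vectors in general position. Let $(k_S,\hh_S)$, $S=1,2,\ldots,$ be a sequence in which every pair $(k,\hh)$ with $k\ge1$ and $\hh\in\mathcal F$ occurs infinitely often.

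By \eqref{H1} and the definition of a gauge, there are $\kappa_k>0$ such that
\begin{equation}\label{kap}
\kappa_k\eps_n\Big|\frac{\phi_{i-1}(m)\phi_i(n)}{\phi_{i-1}(n)\phi_i(m)}\Big|\le\eps_m,\qquad(k+1)\kappa_k\eps_n\le\eps_{n+k},
\end{equation}
whenever $0\le n\le m\le n+k$ and $2\le i\le k$. The second inequality and (ii) give
\begin{equation}\label{room}
\sum_{m=n+k}^{n'-1}\eps_m\ge\kappa_k\sum_{m=n}^{n'-1}\eps_m\ge\kappa_kt_n\qquad\text{for }n,n'\in\mathcal N,\ n'>n+k.
\end{equation}

\smallskip
{\em Step 2: The scale.}
We first define unit vectors $\uu_i^0(m)$ with $\|\Delta\uu_i^0(m)\|\le\eps_m$, starting from arbitrary $\uu_i^0(0)$ and proceeding in stages $S=1,2,\ldots$. Suppose that, before stage $S$, they are defined for all $i$ and all $m\le M$. Write $k=k_S$, $\hh=\hh_S$, and $\eta=\min\{\kappa_k,1/S\}/(2H+4)$. Choose $n_1<\cdots<n_L$ in $\mathcal N$ with
$$\sum_{m=M}^{n_1-1}\eps_m\ge\pi,\qquad n_{l+1}>n_l+k,\qquad\sum_{l=1}^L(\eta t_{n_l})^D\ge1.$$
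This is possible because, by monotonicity, the series in (i) still diverges when we keep only every $(k+1)$st element of a tail of $\mathcal N$.

Put $a_l=\min\{1,\sum_{j<l}(\eta t_{n_j})^D\}$, so that $a_1=0$ and $a_{L+1}=1$. Choose unit vectors $\ee_1,\ldots,\ee_L$ with $\|\ee_l-\Gamma(a_l)\|\le\eta t_{n_l}$. Choose them one at a time, avoiding finitely many proper subspaces, so that the $\ee$'s of all stages together are in general position. Then
\begin{gather}
\|\ee_{l+1}-\ee_l\|\le(H+2)\eta t_{n_l}\le\kappa_kt_{n_l}/2,\label{step}\\
\|\Gamma(a)-\ee_l\|\le(H+1)\eta t_{n_l}\le t_{n_l}/S\qquad\text{for }a_l\le a\le a_{l+1}.\label{cover}
\end{gather}
On each \emph{window} $n_l\le m\le n_l+k$, set
$$\uu_i^0(m)=\ee_l\quad(i\le q),\qquad\uu_i^0(m)=\hh\quad(i>q).$$
Between $M$ and $n_1$, and between consecutive windows, move each $\uu_i^0$ along a shortest arc of the sphere, in steps of length at most $\eps_m$. The first arc has length at most $\pi$. The arc from $\ee_l$ to $\ee_{l+1}$ has length at most $\kappa_kt_{n_l}$ by \eqref{step}, so \eqref{room} leaves enough room. The stage ends at $n_L+k$.

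We now perturb these vectors. On the window that starts at $n=n_l$, set
\begin{equation}\label{pert}
\uu_i(m)=\ee_l+\kappa_k\eps_n\frac{\phi_{i-1}(m)\phi_i(n)}{\phi_{i-1}(n)\phi_i(m)}\,\hh,\qquad2\le i\le q.
\end{equation}
In all other cases, set $\uu_i(m)=\uu_i^0(m)$. By \eqref{kap}, $\|\uu_i(m)-\uu_i^0(m)\|\le\eps_m$. Hence $\|\uu_i(m)\|\to1$ and $\|\Delta\uu_i(m)\|\le3\eps_m$, which proves \eqref{H2}.

\smallskip
{\em Step 3: The error.}
Fix $k$, $\{\xx_m\}$ with $\alpha_{k+1}\ne0$, and nonzero $\yy_1,\ldots,\yy_p$. Some $\hh\in\mathcal F$ is orthogonal to none of the $\yy_j$. Some $\Gamma(a)$ is orthogonal to all of them, because the dimension is $p+1$.

Let $S\to\infty$ through the stages with $(k_S,\hh_S)=(k,\hh)$. In each, take the window $n=n_l$ and the vector $\ee=\ee_l$ that \eqref{cover} assigns to $a$. Let $\yy$ be any one of the $\yy_j$, and put $\tau=\ip{\yy}{\ee}$ and $\rho=\ip{\yy}{\hh}$. The number $\rho\ne0$ does not depend on $S$. By \eqref{cover} and general position, for large $S$,
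\begin{equation}\label{tau}
0<|\tau|\le\|\yy\|\,t_n/S.
\end{equation}
On the window, \eqref{pert} reads
$$\frac{\bg_i(m)}{\phi_i(n)}=\frac{\phi_i(m)}{\phi_i(n)}\,\ee+\kappa_k\eps_n\frac{\phi_{i-1}(m)}{\phi_{i-1}(n)}\,\hh,\qquad2\le i\le q.$$
So the $i$th column of the bracketed matrix in \eqref{A} is $\tau w_1(n)$ for $i=1$, is $\tau w_i(n)+\kappa_k\eps_n\rho\,w_{i-1}(n)$ for $2\le i\le q$, and is $\rho\,w_i(n)$ for $i>q$. We obtain the exact formula
\begin{equation}\label{jordan}
A_n(\yy)=(\tau I_q+\kappa_k\eps_n\rho\,J_q)\oplus\rho I_{k-q},
\end{equation}
where $J_q$ has ones on its superdiagonal and zeros elsewhere. In particular, $\sss_{n,k}(\yy)$ exists.

Since $\uu_{k+1}(n)=\hh$, the system in \eqref{err} is $A_n(\yy)\xi=\beta$ with $\beta\to\alpha_{k+1}\rho\gamma$. With $z=\kappa_k\eps_n\rho/\tau$, its solution is
$$\xi_i=\frac1\tau\sum_{j=i}^q(-z)^{j-i}\beta_j\quad(i\le q),\qquad\xi_i=\frac{\beta_i}\rho\quad(i>q).$$
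If $q\ge2$, then $t_n\le\eps_n$, and \eqref{tau} gives $|z|\to\infty$. As $\gamma_q\ne0$, we have for both values of $q$ that
$$|\xi_1|\sim|\alpha_{k+1}\rho\gamma_q|\,\frac{|z|^{q-1}}{|\tau|}\to\infty,\qquad\xi_i=o(\xi_1)\quad(2\le i\le k).$$
No cancellation can therefore occur in \eqref{err}. By \eqref{tau} and \eqref{om}, there is a $c>0$ such that, for large $S$,
$$\frac{\|\sss_{n,k}(\yy)-\sss\|}{\|\bg_{k+1}(n)\|}\sim|\xi_1|\ge c\,\eps_n^{q-1}\Big(\frac S{t_n}\Big)^q\ge2^{1-k}c\,S^q\,\omega_{n,k}.$$
The indices $n$ are the same for all the $\yy_j$, so \eqref{low} follows.

\medskip
\noindent{\em Proof of part 2:}
By Lemma~\ref{blocks}, there are $K_l\ge1$ with $K_l\to\infty$ such that $\delta_l=K_lt_{m_l}$ satisfies $\sum\delta_l^D<\infty$. For each $k$ and all large $l$, put
$$P_{k,l}(\yy)=\det A_{m_l}(\yy)\prod_{i=1}^k\ip{\yy}{\uu_i(m_l)},$$
where $A_{m_l}$ is the matrix for row $k$. This polynomial is homogeneous of degree $2k$, and it does not vanish at the vector $\vv_{m_l}$ of Lemma~\ref{inv}. Let $\varrho_{k,l}$ be the corresponding function of Lemma~\ref{plank}. Consider the property
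\begin{equation}\label{G}
\text{for every }k,\qquad\max_{1\le j\le p}\varrho_{k,l}(\yy_j)\ge\delta_l\quad\text{for all large }l.
\end{equation}

In case (a), the tuples with all $\|\yy_j\|\le R$ that violate this inequality for given $k$ and $l$ have measure at most $(2kC\delta_l^d)^p$, by part 1 of Lemma~\ref{plank}. This is summable in $l$. By the Borel--Cantelli lemma, and a countable union over $k$ and integer $R$, almost every tuple satisfies \eqref{G}.

In case (b), we have $D=d$. Choose $l_k$ so large that $\sum_k2k\sum_{l\ge l_k}\delta_l^d<\infty$. Part 2 of Lemma~\ref{plank}, applied to the $P_{k,l}$ with $l\ge l_k$, gives a $\yy$ that satisfies \eqref{G}.

It remains to show that \eqref{G} implies \eqref{up}. Fix $k$. For all $n\in I_l$, select a vector $\yy=\yy_j$ with $\varrho_{k,l}(\yy)\ge\delta_l$. The linear factors of $P_{k,l}$ give $|\ip{\yy}{\uu_i(m_l)}|\ge\theta\delta_l$. By \eqref{H2} and \eqref{block}, for large $l$,
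\begin{equation}\label{angle}
|\ip{\yy}{\uu_i(n)}|\ge\theta\delta_l-Ct_{m_l}\ge\theta\delta_l/2,\qquad n\in I_l,\quad i\le k.
\end{equation}
If $n=m_l$, the determinant factor of $P_{k,l}$ and Lemma~\ref{inv} give
$$\|A_n(\yy)^{-1}\|\le C\,\frac{(K_lt_n+\eps_n)^{k-1}}{(K_lt_n)^k}\le\frac{C\omega_{n,k}}{K_l}.$$
If $n>m_l$, then $\eps_n\le\eps_{m_l}<t_{m_l}=o(\delta_l)$ by \eqref{block}. In this case, \eqref{diag} and \eqref{angle} show that $A_n(\yy)$ is nonsingular and
$$\|A_n(\yy)^{-1}\|\le\frac C{\delta_l}\le\frac C{K_lt_n}\le\frac{C\omega_{n,k}}{K_l}.$$
Thus $\|A_n(\yy)^{-1}\|=o(\omega_{n,k})$. Since $\omega_{n,k}\ge1/t_n\to\infty$, \eqref{up} follows from \eqref{rem}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
\noindent{\em Proof of part 1:}
Clearly \eqref{H1} and \eqref{H2} imply \eqref{ratio}. Conversely, assume \eqref{ratio}. After changing finitely many terms of each $\bg_i$ if necessary, put $\phi_i(m)=(b_i/|b_i|)^m\|\bg_i(m)\|$. Then \eqref{H1} holds, and the unit vectors $\uu_i(m)=\bg_i(m)/\phi_i(m)$ satisfy $\Delta\uu_i(m)\to\boldsymbol0$. The sequence $c_m=1/(m+1)+\sum_i2^{-i}\|\Delta\uu_i(m)\|$ tends to zero and is majorized by the gauge $\eps_m=\sup_jc_j2^{-\max\{m-j,0\}}$. So the scale has drift $\{\eps_m\}$. If $\sum t_n^d<\infty$, then $\Sigma<\infty$ for $p=1$, and $\omega_{n,k}=O(t_n^{-k})$. Part 2 of the theorem applies.

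If $\sum t_n^d=\infty$, put $\eps_n=(1+\sum_{m\le n}t_m^d)^{-1/d}$, and apply part 1 of the theorem with $\eps_nt_n$ in place of $t_n$. The series diverges by the Abel--Dini theorem, and the resulting $\omega_{n,k}$ is at least $\eps_n^{k-1}/(\eps_nt_n)^k\ge t_n^{-k}$.

\smallskip\noindent{\em Proof of part 2:}
Take $t_n=(n+1)^{-1/D}$ if $\sigma\le1/D$, and take
$$t_n=\big((n+1)^{1-\sigma}\log(n+2)\big)^{-1/(D-1)}\quad\text{if }\sigma>1/D.$$
For large $n$, we have $t_n\le\eps_n$ in the first case and $t_n\ge\eps_n$ in the second. In both, $\Sigma=\infty$ and $n^\lambda=O(\omega_{n,k})$. Dividing $t_n$ by $\log^2(n+2)$ makes $\Sigma$ finite and gives $\omega_{n,k}=O(n^\lambda(\log n)^{3k})$.

\smallskip\noindent{\em Proof of part 3:}
If $\sum\eps_m=\infty$, take $t_n=\max\{\eps_n,(\sum_{m\le n}\eps_m)^{-1/D}\}$. Then $\Sigma=\infty$ by the Abel--Dini theorem, and $\omega_{n,k}\to\infty$. If $\sum\eps_m<\infty$, each $\uu_i(m)$ converges to a unit vector. By Baire's theorem, some $\yy$ is orthogonal to none of these limits. Then $A_n(\yy)^{-1}$ is bounded for large $n$ by \eqref{diag}, and \eqref{rem} applies.
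\end{proof}

\section{Remarks on the convergence theory}
\begin{enumerate}
\item
A single sequence realizes the lower bound in all rows. Take $\xx_m=\sss+\sum_{i\le I(m)}\bg_i(m)$, where $I(m)\to\infty$ so slowly that $\|\bg_{i+1}(m)\|\le\|\bg_i(m)\|/2$ for $i<I(m)$. This sequence satisfies \eqref{exp} with all $\alpha_i=1$.

\item
Suppose that \eqref{ratio} holds with $|b_1|>|b_2|>\cdots$. Then $\|\bg_{r+1}(n)\|/\|\bg_r(n)\|$ decays geometrically, and this absorbs the polynomial loss. By part 1 of Corollary~\ref{cor}, there is a $\yy$ for which
$$\sss_{n,k}-\sss-\sum_{i=k+1}^r\alpha_if_{n,k}(\bg_i)=o(\|\bg_r(n)\|),\qquad\forall\ r\ge k+1,\ k\ge1.$$
Thus the generalized asymptotic expansion of \cite{S17} survives without \eqref{S1} and \eqref{S2}, for almost every $\yy$ when $\dim\XX<\infty$. The estimate $O(\|\bg_{k+1}(n)\|)$ does not.

\item
That estimate can fail for every $\yy$ even when \eqref{S1} holds for almost every $\yy$. Take $\KK=\mathbb C$, $p=1$, $\phi_i(m)=2^{-im}$, and $\sigma=3/4$ in part 2 of Corollary~\ref{cor}. For the resulting scale in $\mathbb C^2$, every $\yy$ loses more than $n^{1/4}$ infinitely often when $\alpha_{k+1}\ne0$. Now apply part 2 of the theorem to the same scale with $t_n=(n+1)^{-1/2}$. By \eqref{angle}, almost every $\yy$ has $|\ip{\yy}{\uu_i(n)}|\ge t_n$ for large $n$. Since $\Delta\uu_i(n)=O(n^{-3/4})$, \eqref{S1} follows. So \eqref{S2} cannot be omitted from the theorem of \cite{S17}, however $\yy$ is chosen.

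\item
When the moduli of the $b_i$ are equal, the algorithm can destroy convergence. Take $\phi_j(m)=\ex^{\ii jm}(m+1)^{-j/4}$ and $t_n=(n+1)^{-1/2}$ in part 1 of Corollary~\ref{cor}, and take $\xx_m$ as in Remark 1. Then $\xx_m\to\sss$ in $\mathbb C^2$, while $t_n^{-k}|\phi_{k+1}(n)|=(n+1)^{(k-1)/4}\ge1$. Hence \emph{every row $k\ge1$ is unbounded for every test vector}. For scalar sequences with the same $\phi_j$, row $k$ has error $O(n^{-(k+1)/4})$.

\item
The scale in part 1 of the theorem is built for the purpose, but an elementary one already gives the exponent $\lambda=1$ for $\KK=\mathbb R$ and $\sigma=1$. With $\varphi_m=\log(m+1)$, let
$$\uu_1(m)=(\cos\varphi_m,\sin\varphi_m),\qquad\uu_i(m)=(-\sin\varphi_m,\cos\varphi_m)\quad(i\ge2).$$
Every unit vector $\yy$ has $|\ip{\yy}{\uu_1(n)}|\le1/n$ for infinitely many $n$. For these $n$, $A_n(\yy)=\operatorname{diag}(0,\rho_n,\ldots,\rho_n)+O(1/n)$, where $\rho_n=\ip{\yy}{\uu_2(n)}$ and $|\rho_n|\to1$. Suppose that $\alpha_{k+1}\ne0$ and that $\sss_{n,k}$ exists. The first equation of the system in \eqref{err} forces $\|\xi\|\ge cn$ for some $c>0$. The others give $\xi_i=O(\|\xi\|/n)$ for $i\ge2$. So the loss is at least a constant times $n$.

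\item
The loss is caused entirely by keeping the test vector fixed. If $\sss_{n,k}$ is computed with the vector $\vv_n$ of Lemma~\ref{inv}, which depends only on the known $\bg_i(n)$, then \eqref{zeta} gives the error $O(\|\bg_{k+1}(n)\|)$ for every scale satisfying \eqref{ratio}.

If $\dim\XX=N<\infty$, it is enough to select $\vv_n$ from $k(N-1)+1$ fixed unit vectors, any $N$ of which are independent. Indeed, for any $k$ unit vectors, one of these is orthogonal to none of them, and compactness gives a uniform $\theta>0$. Taking $k=1$ shows that the dimension $p+1$ in part 1 of the theorem cannot be lowered.

\item
Our lower bounds hold along subsequences of $n$. The two parts of Theorem~\ref{main} match for one test vector in every Hilbert space of dimension at least two, and for $p$ test vectors when $p<\dim\XX<\infty$. Here we embed $\KK^{p+1}$ in $\XX$, and count a test vector orthogonal to it as a failure, since \eqref{sys} is then singular. We have not determined the sharp loss for $p\ge2$ in infinite dimensions, nor for $p\ge\dim\XX$ beyond Remark 6.
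\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BM} C. Badea and V. M\"uller. On weak orbits of operators. {\em Topology Appl.}, 156:1381--1385, 2009.
\bibitem{Ba} K. Ball. The complex plank problem. {\em Bull. London Math. Soc.}, 33:433--442, 2001.
\bibitem{Br} C. Brezinski. A general extrapolation algorithm. {\em Numer. Math.}, 35:175--187, 1980.
\bibitem{GKP1} A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. {\em Int. Math. Res. Not.}, 2023(13):11684--11700, 2023. arXiv:2112.05382.
\bibitem{GKP2} A. Glazyrin, R. Karasev, and A. Polyanskii. Extensions of polynomial plank covering theorems. arXiv:2211.10886.
\bibitem{H} P. Henrici. Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices. {\em Numer. Math.}, 4:24--40, 1962.
\bibitem{M} A. C. Matos. Acceleration results for the vector E-algorithm. {\em Numer. Algorithms}, 1:237--260, 1991.
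\bibitem{MP} A. C. Matos and M. Pr\'evost. Acceleration property for the columns of the E-algorithm. {\em Numer. Algorithms}, 2:393--408, 1992.
\bibitem{Mi} S. C. Milne. Peano curves and smoothness of functions. {\em Adv. Math.}, 35:129--157, 1980.
\bibitem{O} O. Ortega-Moreno. The complex plank problem, revisited. arXiv:2111.03961.
\bibitem{S90} A. Sidi. On a generalization of the Richardson extrapolation process. {\em Numer. Math.}, 57:365--377, 1990.
\bibitem{S17} A. Sidi. On a vectorized version of a generalized Richardson extrapolation process. {\em Numer. Algorithms}, 74:937--949, 2017. arXiv:1605.02630.
\bibitem{W} J. Wimp. {\em Sequence Transformations and Their Applications}. Academic Press, New York, 1981.
\end{thebibliography}

\end{document}
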